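\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title[Fractional cable equation and static random media]{Time Fractional Cable Equation and Static Random Media: the Threshold $\alpha=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the time fractional cable equation of order $\alpha\in(0,1)$, driven from one end, is an average of ordinary cables, meaning unbranched passive cables whose coefficients may depend on position but not on time.
For $\alpha\le 1/2$ we construct one smooth cable of each length $L$, grounded at its far end, such that the average with weight $Le^{-L}$ gives exactly the fractional response to every applied potential or injected current.
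For $\alpha>1/2$ no ensemble reproduces together the input admittance, the input impedance and the potential at even one recording site, and we give an explicit positive lower bound on the error.
The threshold is caused by leakage and is absent for time fractional diffusion.
\end{abstract}

\maketitle

\section*{Introduction}

Cable theory describes the passive spread of the transmembrane potential $V(X,T)$ along a dendrite. In dimensionless variables, a segment of length $L$ with axial resistance $r$, membrane capacitance $c$ and membrane conductance $g$ per unit length obeys
\begin{equation}\label{ordinary}
\frac{\partial}{\partial X}\Big(\frac1{r(X)}\frac{\partial V}{\partial X}\Big)-c(X)\frac{\partial V}{\partial T}-g(X)V=0\,,\qquad 0<X<L\,.
\end{equation}
We call this an \emph{ordinary cable}. We allow $0<L\le\infty$ and any coefficients $r,c>0$, $g\ge0$ that are integrable on compact subsets of $[0,L)$. The cable is initially at rest. Its far end is grounded or sealed: the potential, or the axial current, is set to zero at $\ell<L$, and then $\ell\uparrow L$. We put $V=0$ for $X\ge L$.

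Two boundary problems are of interest. In the Signalling Problem the potential is prescribed at $X=0$. For an impulsive input, let $u(X,s)\in[0,1]$ be the Laplace Transform (LT) of the potential. The LT of the current drawn from the source is the input admittance $Y(s)=-(r^{-1}\partial_Xu)(0,s)$. In the Second Kind Boundary Problem a current is injected at $X=0$, and the impulse response has LT $u(X,s)/Y(s)$. Its value $1/Y(s)$ at the origin is the input impedance.

Santamaria et al.\ (2006) \cite{Santamaria} observed subdiffusion in spiny dendrites, which motivated fractional cable models, see Henry et al.\ (2008) \cite{Henry}. Vitali, Castellani and Mainardi (2017) \cite{VCM} solved both boundary problems on the half line for
\begin{equation}\label{frac}
\frac{\partial^2V}{\partial X^2}-\frac{\partial^\alpha V}{\partial T^\alpha}-V=0\,,\qquad 0<\alpha<1\,,
\end{equation}
with a Caputo derivative. For this equation
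\[
u(X,s)=e^{-X\gamma(s)}\,,\qquad Y(s)=\gamma(s):=\sqrt{1+s^\alpha}\,.
\]
By the Efros theorem they expressed the fractional step response through the classical one, $\cH_s$, and the $M$-Wright function:
\begin{equation}\label{efros}
\cH_{\alpha,s}(X,T)=\int_0^\infty \cH_s(X,aT^\alpha)\,M_\alpha(a)\,da\,.
\end{equation}
They suggested that such integrals may reflect randomness of the medium. However, the cables averaged in Eq.~\eqref{efros} have capacitance $T^{1-\alpha}/(\alpha a)$, which depends on the time elapsed since the stimulus. We ask whether Eq.~\eqref{efros} can be improved to an average over media that are fixed before the experiment.

An \emph{ensemble} is any probability distribution on ordinary cables, with mean $\E$. We say that it \emph{represents} Eq.~\eqref{frac} at the site $X>0$ if, for all $s>0$,
\begin{equation}\label{rep}
\E\,u(X,s)=e^{-X\gamma(s)}\,,\qquad \E\,Y(s)=\gamma(s)\,,\qquad \E\,\frac1{Y(s)}=\frac1{\gamma(s)}\,.
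\end{equation}
We prove that such an ensemble exists if and only if $\alpha\le1/2$. In that range there is a family of smooth grounded cables, one for each length $L$, whose potentials $V_L$ give the solution of Eq.~\eqref{frac} as
\begin{equation}\label{main}
V(X,T)=\int_X^\infty V_L(X,T)\,Le^{-L}\,dL\,.
\end{equation}
The same family serves for every site, every input and both boundary problems (Theorem~\ref{T1}). For $\alpha>1/2$, at every site, Eq.~\eqref{rep} fails by an explicit positive amount that is independent of the ensemble (Theorem~\ref{T2}). Finally, no representing ensemble has longer cables than those of Eq.~\eqref{main} (Theorem~\ref{T3}).

The random medium interpretation has been developed for generalized grey Brownian motion, see e.g.\ Molina-Garc\'ia et al.\ (2016) \cite{Molina}, and for Eq.~\eqref{frac} by Vitali, Mainardi and Castellani (2018) \cite{VMC}. The most general exact representations known to us are those of Bender, Bormann and Butko (2022) \cite{BBB}, which allow leakage; see also Lanoisel\'ee et al.\ (2026) \cite{LGP} for annealed media. These works use nonlinear or fluctuating clocks, or noise with memory, rather than static coefficients in Eq.~\eqref{ordinary}. Comb models, see M\'endez and Iomin (2013) \cite{Mendez}, are static but branched.

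An input admittance alone can be realized by an unbranched structure. This is Krein's theorem on strings, see Kac and Krein (1974) \cite{KK} and Kwa\'snicki and Mucha (2018) \cite{KM}. Its counterpart in neurophysiology is the equivalent cable of Whitehead and Rosenberg (1993) \cite{WR}. The new point here is to obtain the potential \emph{along} the fractional cable as a \emph{positive} mixture of the potentials of that string. Without leakage the string is explicit, and this positivity amounts to a factorization of stable laws by Bosch and Simon (2016) \cite{BS}, as we explain below. With leakage we have neither scaling nor a formula for the string, and we use a product formula for ladder networks instead.

\section*{The equivalent string via Krein's theory}

We first recall the facts that we need, see \cite{KK,KM} and Kotani and Watanabe (1982) \cite{KW}. Consider a non-constant complete Bernstein function of the form
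\[
\psi(s)=1+\int_0^\infty\Big(\frac1\lambda-\frac1{\lambda+s}\Big)\rho(d\lambda)\,.
\]
For a locally finite measure $m$ on $[0,1)$ with no mass at $0$, let $C(x,s)$ and $S(x,s)$ solve $f''=sfm$, with $(f,f')$ equal to $(1,0)$ and $(0,1)$ at $x=0$. They are entire in $s$. We write $C_x(\lambda)=C(x,-\lambda)$ and $S_x(\lambda)=S(x,-\lambda)$.

\smallskip
\noindent(K1) There is a unique such $m$, the \emph{string} of $\psi$, for which
\[
v(x,s)=C(x,s)-\psi(s)S(x,s)
\]
is non-negative and tends to $0$ as $x\uparrow1$, for all $s\ge0$. The function $v$ is convex in $x$ and completely monotone in $s$. We put $v(1,s)=0$.

\smallskip
\noindent(K2) The map $f\mapsto\hat f=\int f(x)S_x\,m(dx)$ is unitary from $L^2(m)$ onto $L^2(\rho)$. It turns $-d^2/dm\,dx$, with Dirichlet conditions, into multiplication by $\lambda$. It sends $v(\cdot,s)$ to $1/(\lambda+s)$. It sends the Green function $G(x,\cdot\,;s)$ to $S_x/(\lambda+s)$, where $G(x,y;s)=S(x,s)v(y,s)$ for $x\le y$. The statements on unitarity and on $G$ also hold for the Neumann condition at $0$, with $C$ in place of $S$ and the representing measure of the Stieltjes function $1/\psi$ in place of $\rho$.

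\smallskip
\noindent(K3) If $\rho$ has bounded infinite support, then $m$ is a \emph{ladder}: it consists of masses $m_n>0$ at points $0<x_1<x_2<\dots$

\smallskip
\noindent(K4) If functions of the above form converge pointwise to $\psi$, then their strings converge vaguely to $m$, and their solutions converge to $v(\cdot,s)$ uniformly on $[0,1]$.

\smallskip
We note two consequences. Since $G\le1$ and $\int G(x,y;1)m(dy)\le1$, the map $x\mapsto S_x/(1+\lambda)$ is continuous from $[0,1)$ to the unit ball of $L^2(\rho)$. The resolvent identity gives
\begin{equation}\label{spectral}
v(x,s)-v(x,1)=\int S_x(\lambda)\Big(\frac1{\lambda+s}-\frac1{\lambda+1}\Big)\rho(d\lambda)\,.
\end{equation}
Next suppose that $s=o(\psi(s)-1)$ as $s\downarrow0$. Let $Q$ be a positive measure on $[0,1]$, put $f(s)=\int v(x,s)Q(dx)$, and assume $f(0)<\infty$. Then
\begin{equation}\label{mass}
Q([0,1))=\lim_{s\downarrow0}\Big[f(0)+\frac{f(0)-f(s)}{\psi(s)-1}\Big]\,.
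\end{equation}
Indeed, for $x<1$ convexity gives $1-x\psi(s)\le v(x,s)\le1-x=v(x,0)$, and $v(x,s)=1-x\psi(s)+O(s)$. So the bracket formed with $v(x,\cdot)$ lies in $[0,1]$ and tends to $1$. Fatou's lemma and dominated convergence give Eq.~\eqref{mass}.

From now until Theorem~\ref{T1} we assume $\alpha\le1/2$, and $m$ is the string of the complete Bernstein function $\gamma$. It has infinite mass, because $\gamma$ is not meromorphic. Its support contains $0$, because $\gamma$ is unbounded. We show that \emph{$m$ has a positive real analytic density on $(0,1)$}.

Write $1/\gamma(s)=\int_{\mathbb R}W(k)(s+k^2)^{-1}dk$, where
\[
W(k)=\frac{|k|}\pi\chi(|k|^{2\alpha})\,,\qquad
\chi(z)=\frac{(1+e^{-i\pi\alpha}z)^{-1/2}-(1+e^{i\pi\alpha}z)^{-1/2}}{2i}\,.
\]
We have $\chi(z)\asymp\min(z,z^{-1/2})$ for $z>0$. In the sector $|\arg z|<\pi/4$, $\chi$ is holomorphic and obeys the same upper bound in terms of $|z|$. Let $I^\tau$ be the space of entire functions of exponential type at most $\tau$ in $L^2(W)$.

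We recall the following theorem from Dym and McKean (1976) \cite[Chapters 5 and 6]{DM}. The map
\[
(f_1,f_2)\mapsto\int C(x,-k^2)f_1(x)\,m(dx)-\frac1k\int\partial_xC(x,-k^2)f_2(x)\,dx
\]
is unitary onto $L^2(W)$, where $f_1\in L^2(m)$, and $f_2\in L^2(dx)$ is constant on each interval free of mass. If $I^\tau$ is not dense, then $\tau<\int_0^1\sqrt{m'}$, and $I^\tau$ is the image of the pairs supported in $[0,x(\tau)]$. Here $m'$ is the density of the absolutely continuous part of $m$, and $x(\tau)$ is the largest root of
\begin{equation}\label{type}
\int_0^{x}\sqrt{m'(y)}\,dy=\tau\,.
\end{equation}

The weight $W$ is bounded below on $|k|\ge1$, and every $f\in I^\tau$ satisfies $\sup_{\mathbb R}|f|^2\le(\tau/\pi)\int|f|^2dk$. Since $2/\pi<1$, the norm of $L^2(W)$ dominates that of $L^2(\mathbb R)$ on $I^1$. Thus $I^1$ is a proper closed subspace, on which $f(0)$ and $f'(0)$ are bounded functionals. Let $e_0,e_1$ represent them. The dilation $f(k)\mapsto f(\tau k)$ is an isomorphism of $L^2(W)$ taking $I^1$ onto $I^\tau$. So the theorem applies for every $\tau>0$, and the squared norms of the two functionals on $I^\tau$ are
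\[
N_0(\tau)=m[0,x(\tau)]\,,\qquad N_1(\tau)=\int_0^{x(\tau)}m[0,y]^2\,dy\,.
\]
The bound on $\sup|f|$ also gives $N_0(0+)=0$.

By dilation, $N_j(\tau)=\tau^{2j}\langle B_\tau^{-1}e_j,e_j\rangle$, where $B_\tau$ is the invertible operator on $I^1$ with quadratic form $\tau^{-1}\int|f(k)|^2W(k/\tau)dk$. Near each positive $\tau$, the ratio $W(k/\tau)/W(k)$ extends holomorphically in $\tau$ with a bound uniform in $k$. Hence $B_\tau$, $N_0$ and $N_1$ are real analytic.

The formula for $N_1$ shows that the strictly increasing function $x(\tau)$ is continuous. It maps $(0,\infty)$ onto $(0,1)$, because $N_0(0+)=0$ and the integral in Eq.~\eqref{type} is finite for $x<1$. The formula for $N_0$ then shows that $m$ has no atoms, so $x'=N_1'/N_0^2$ exists and is analytic. Away from the isolated zeros of $x'$ we have $m'(x(\tau))=N_0'/x'$, and differentiating Eq.~\eqref{type} gives $N_0'x'=1$. By continuity this holds for all $\tau$. Thus $x'$ has no zeros, and $m$ has the positive analytic density $m'(x(\tau))=N_0'(\tau)^2$.

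In particular, comparison with a constant density on $[x/2,x]$ gives, for each $x\in(0,1)$, a constant $\kappa>0$ such that
\begin{equation}\label{growth}
S(x,s)\ge\kappa e^{\kappa\sqrt s}\,,\qquad v(x,s)\le\frac1{S(x,s)}\le\kappa^{-1}e^{-\kappa\sqrt s}\,.
\end{equation}

\section*{Solution of the Signalling Problem via ladder networks}

We now write $e^{-X\gamma(s)}$ as a positive mixture of the functions $v(x,s)$. The essential use of $\alpha\le1/2$ is that
\[
\Phi(q):=\sqrt{1+q^{2\alpha}}=1+\int_0^\infty\frac q{q+a}\,\mu(da)\,,\qquad\mu\ge0\,,
\]
is itself a complete Bernstein function, being a composition of two such functions.

For $\eta>0$ put
\[
q_\eta(s)=\frac2{\eta+\sqrt{\eta^2+4/s}}\,,\qquad\gamma_\eta=\Phi\circ q_\eta\,.
\]
These are complete Bernstein functions, bounded and holomorphic off the cut $[-4/\eta^2,0]$. We have $\gamma_\eta\to\gamma$ as $\eta\to0$, and $\gamma_\eta(s)-1\sim s^\alpha/2$ as $s\downarrow0$. On the cut write $\gamma_\eta(-\lambda+i0)=\beta_\eta+iw_\eta$, so that $\rho_\eta(d\lambda)=w_\eta\,d\lambda/\pi$. There $|q_\eta|^2=\lambda$ and $\Re q_\eta=\eta\lambda/2$, whence
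\begin{equation}\label{beta}
\beta_\eta(\lambda)=1+\int_0^\infty\frac{(1+\eta a/2)\,\lambda}{(1+\eta a)\lambda+a^2}\,\mu(da)\,.
\end{equation}

By (K3) the string of $\gamma_\eta$ is a ladder, with masses $m_n$ at nodes $x_n$. Denote by $v_n(s)$, $C_n(\lambda)$, $S_n(\lambda)$ its solutions at $x_n$, and by $\langle\cdot,\cdot\rangle$ the scalar product of $L^2(\rho_\eta)$. The polynomials $C_n,S_n$ have degree $n-1$. By (K2) the $\sqrt{m_n}\,S_n$ form an orthonormal basis, and
\[
v_n(s)=\Big\langle S_n,\frac1{\lambda+s}\Big\rangle=O(s^{-n})\quad(s\to\infty)\,,\qquad v_1=1-x_1\gamma_\eta\,.
\]

Fix $j\ge1$. On the upper side of the cut $v_j=C_j-(\beta_\eta+iw_\eta)S_j$. Taking the imaginary part of $v_1v_j$ and applying Cauchy's formula, we obtain
\[
v_1v_j=\Big\langle b,\frac1{\lambda+s}\Big\rangle\,,\qquad b=S_j+x_1C_j-2x_1\beta_\eta S_j\,.
\]
Parseval's identity gives the product formula
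\begin{equation}\label{product}
v_1(s)\,v_j(s)=\sum_{n\ge1}\Pi_{jn}\,v_n(s)\,,\qquad \Pi_{jn}=m_n\langle b,S_n\rangle\,.
\end{equation}
Since $v_1v_j=O(s^{-j-1})$, the function $b$ is orthogonal to polynomials of degree less than $j$. Hence $\Pi_{jn}=0$ for $n\le j$. For $n>j$, orthogonality leaves
\[
\Pi_{jn}=-2x_1m_n\langle\beta_\eta S_j,S_n\rangle\,.
\]
By Eq.~\eqref{beta}, $\beta_\eta-1$ is a positive mixture of the functions $\lambda/(\lambda+t)$, $t>0$. For each of them (K2) gives
\[
\Big\langle\frac\lambda{\lambda+t}S_j,S_n\Big\rangle=-t\,G_\eta(x_j,x_n;t)\le0\,,
\]
where $G_\eta$ is the Green function of the ladder. Therefore $\Pi_{jn}\ge0$. Moreover, Eq.~\eqref{mass} applied to Eq.~\eqref{product} yields
\[
\sum_n\Pi_{jn}=(1-x_1)(1-x_j)+x_1(1-x_j)+x_j(1-x_1)=1-x_1x_j\,.
\]

We can thus define an increasing Markov chain. It moves from $0$ to $x_1$. From $x_j$ it moves to $x_n$ with probability $\Pi_{jn}$, and to the absorbing state $1$ with probability $x_1x_j$. By Eq.~\eqref{product}, each step multiplies the mean of the ladder solution by $1-x_1\gamma_\eta(s)$. A Poisson number of steps, with mean $X/x_1$, multiplies it by $e^{-X\gamma_\eta(s)}$.

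Since $m$ has full support, by (K4) each $y\in[0,1)$ is a limit of nodes as $\eta\to0$. Start the chains at these nodes and take a weak limit point of the resulting laws. Using (K4) again, we obtain for every $X>0$ a probability measure $P_X(y,\cdot)$ on $[y,1]$ with
\begin{equation}\label{mixture}
\int v(x,s)\,P_X(y,dx)=e^{-X\gamma(s)}\,v(y,s)\,,\qquad s\ge0\,.
\end{equation}
We also put $P_X(1,\cdot)=\delta_1$. For $y=0$ the right side is the LT solution of the fractional Signalling Problem.

\section*{The ensemble of cables and the response to injected current}

We will turn the quantiles of $P_X(0,\cdot)$ into cables. For this we need to know that
\[
F(X,x)=P_X(0,[0,x])
\]
is smooth on $(0,\infty)\times(0,1)$, with $\partial_XF<0<\partial_xF$.

We begin with its boundary values. Take $y=0$ in Eq.~\eqref{mixture}. The limit $s\to\infty$ excludes an atom at $0$, Eq.~\eqref{mass} gives the mass of $[0,1)$, and $s=0$ shows that the mean is $1-e^{-X}$. Thus
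\begin{equation}\label{limits}
F(X,0+)=0\,,\qquad F(X,1-)=(1+X)e^{-X}\,,\qquad F(0+,x)=1\,.
\end{equation}
Also, $0$ belongs to the support of $P_X(0,\cdot)$. Otherwise Eqs.~\eqref{growth} and \eqref{mixture} would contradict $\gamma(s)=o(\sqrt s)$.

To prove smoothness, write $\gamma(-\lambda+i0)=\beta+iw$. Then $\rho(d\lambda)=w\,d\lambda/\pi$ and $0<w\le\beta\asymp1+\lambda^{\alpha/2}$. Integrate Eq.~\eqref{spectral} against $P_X(y,dx)$ and apply Stieltjes inversion to Eq.~\eqref{mixture}. For almost every $\lambda$ we find
\[
b_{X,y}:=\int_{[0,1)}S_x\,P_X(y,dx)=e^{-X\beta}\Big[S_y\cos Xw+(C_y-\beta S_y)\frac{\sin Xw}w\Big]\,.
\]
The Neumann spectral measure is $\rho/(\beta^2+w^2)$. So, by (K2), both $S_y/(1+\lambda)^2$ and $C_y/(1+\lambda)^2$ are continuous in $y\in[0,1)$ with values in $L^2(\rho)$. For every $N$, the factor $e^{-X\beta}$ then makes $(1+\lambda)^Nb_{X,y}\in L^2(\rho)$ analytic in $X>0$, and continuous in $y$ together with its $X$-derivatives.

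The inverse transform $p_X(y,x)=\int b_{X,y}S_x\,d\rho$ therefore lies in the domain of every power of $d^2/dm\,dx$. As $m'$ is smooth and positive, $p_X(y,x)$ is smooth in $(X,x)$. For $\varphi\in C_c^\infty(0,1)$,
\[
\int\varphi(x)P_X(y,dx)=\int\hat\varphi\,b_{X,y}\,d\rho=\int\varphi(x)p_X(y,x)\,m(dx)\,,
\]
so $p_X(y,\cdot)$ is the density of $P_X(y,\cdot)$ with respect to $m$ on $(0,1)$. In particular $F$ is smooth, $\partial_xF=p_X(0,x)m'(x)$, and
\begin{equation}\label{density}
p_X(0,x)=\frac1\pi\int_0^\infty S(x,-\lambda)\,e^{-X\beta(\lambda)}\sin\big(Xw(\lambda)\big)\,d\lambda\,.
\end{equation}
The same inversion, together with the limit $s\to\infty$, shows that a probability measure $Q$ on $[0,1]$ is determined by the function $\int v(x,\cdot)Q(dx)$. Hence Eq.~\eqref{mixture} implies the semigroup law $P_{X+t}=P_XP_t$. Since mass only moves to the right, $P_t(y,[0,x])$ is non-increasing in $t$.

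To prove the strict inequalities, fix $x\in(0,1)$ and let $K(t,y)$ be either $-\partial_tP_t(y,[0,x])$ or $p_t(y,x)$. This function is non-negative, analytic in $t$ and continuous in $y$. The semigroup law and Fatou's lemma, applied to difference quotients, give
\[
K(X,0)\ge\int_{[0,1)}K(t,y)\,P_{X-t}(0,dy)\,,\qquad0<t<X\,.
\]
Suppose that $K(X,0)=0$. Since $0$ is in the support of $P_{X-t}(0,\cdot)$, we get $K(t,0)=0$ for $t<X$, and then for all $t>0$. In the first case $F(\cdot,x)$ would be constant, contrary to Eq.~\eqref{limits}.

In the second case consider $\Theta(q)=qS(x,q^2)e^{-\Phi(q)}$ for $\Re q\ge0$. It is integrable on the imaginary axis by the Cauchy--Schwarz inequality, and Eq.~\eqref{density} gives
\[
\int_{\mathbb R}\Theta(ik)\,e^{-t\Phi(ik)}\,dk=\pi p_{1+t}(0,x)=0\,,\qquad t\ge0\,.
\]
As $\Re\Phi\ge1$, we may integrate against powers of $t$. Thus $\Theta$ annihilates all polynomials in $1/\Phi$. The function $1/\Phi$ maps the closed right half plane, including $\infty$, homeomorphically onto a closed Jordan domain. By Mergelyan's theorem these polynomials approximate $1/(q+a)$ uniformly whenever $\Re a>0$. So the Cauchy integral of $\Theta$ vanishes in the left half plane, and $\Theta$ has the boundary values of a function in the Hardy space $H^1$. By the Luzin--Privalov uniqueness theorem $\Theta$ is that function, see Koosis (1998) \cite{Koosis}. Hence $\Theta(q)\to0$ as $q\to+\infty$. This contradicts Eq.~\eqref{growth}, and we conclude that $\partial_XF<0<\partial_xF$.

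For $0<X<L$ we can now define $R_L(X)\in(0,1)$ by
\[
F\big(X,R_L(X)\big)=(1+L)e^{-L}\,.
\]
By Eq.~\eqref{limits} and the implicit function theorem, $R_L$ is smooth, $R_L'>0$, $R_L(0+)=0$ and $R_L(L-)=1$. Consider the grounded cable of length $L$ with
\begin{equation}\label{cables}
r_L=R_L'\,,\qquad c_L=m'(R_L)\,R_L'\,,\qquad g_L=0\,.
\end{equation}
These coefficients are integrable near $0$, and the change of variable $x=R_L(X)$ gives
\[
u_L(X,s)=v(R_L(X),s)\,,\qquad Y_L(s)=\gamma(s)\,.
\]
Put $R_L(X)=1$ for $X\ge L$. If $L$ has density $Le^{-L}$, then $(1+L)e^{-L}$ is uniform on $(0,1)$, so $R_L(X)$ has law $P_X(0,\cdot)$. By Eq.~\eqref{mixture},
\[
\E\,u_L(X,s)=e^{-X\gamma(s)}\,,\qquad\E\,\frac{u_L(X,s)}{Y_L(s)}=\frac{e^{-X\gamma(s)}}{\gamma(s)}\,.
\]
The right sides are the LTs of the Green functions found in \cite{VCM} for an applied potential and for an injected current. All the functions involved are LTs of positive measures. Inverting and convolving with the input, we have proved the following result.

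\begin{theorem}\label{T1}
Let $0<\alpha\le1/2$. The coefficients $r_L,c_L$ in Eq.~\eqref{cables} are smooth and positive on $(0,L)$. With weight $Le^{-L}dL$, these grounded cables represent Eq.~\eqref{frac} at every site. Eq.~\eqref{main} holds for every locally bounded potential or current applied at $X=0$ to the cable at rest.
\end{theorem}

\section*{Lower bound for orders above one half}

The obstruction for $\alpha>1/2$ is an inequality valid for every ordinary cable. For $0\le s_0<s_1<s_2<s_3$ we claim that
\begin{equation}\label{det}
\Delta(X):=\det\big[\,1,\ s_j,\ Y(s_j),\ u(X,s_j)\,\big]_{j=0}^3\ge0\,,
\end{equation}
where $j$ labels the rows and values at $s=0$ are limits. The proof counts sign changes, as in the theory of total positivity, see Karlin (1968) \cite{Karlin}.

By passing to limits it suffices to treat $s_0>0$ and a cable cut at $\ell$, with $X<\ell<L$. Put $u_j=u(\cdot,s_j)$ and $\cL f=c^{-1}((f'/r)'-gf)$, so that $\cL u_j=s_ju_j$. If $f$ is a linear combination of the $u_j$, its Wronskian with $u_j$ vanishes at $\ell$. Hence
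\begin{equation}\label{wronskian}
\frac{u_j^2}r\Big(\frac f{u_j}\Big)'(X)=-\int_X^\ell c\,u_j\,(\cL-s_j)f\,d\xi\,.
\end{equation}
In particular $u_k/u_j$ decreases in $X$ when $k>j$, so $u$ decreases in $s$. At $X=0$ the identity reads $Y(s_k)-Y(s_j)=(s_k-s_j)\int_0^\ell cu_ju_k$, so $Y$ is increasing and strictly concave. Therefore $\Delta=\sum a_ju_j$ with $a_3<0$, and
\[
\sum a_j=\sum a_js_j=\sum a_jY(s_j)=0\,.
\]

Let $f_1=(\cL-s_0)\Delta$ and $f_2=(\cL-s_1)f_1$. Say that a function has signs $(-,+)$ if it is non-positive up to some point of $[0,\ell]$ and non-negative afterwards, and define $(+,-)$ likewise. Since $a_3<0$, the ratio $f_2/u_2$ increases. So $f_2$ has signs $(-,+)$, and so does $\int_X^\ell cu_1f_2$. By Eq.~\eqref{wronskian}, $(f_1/u_1)'$ has signs $(+,-)$. As $f_1(0)=0$, the same is true of $f_1$. Using Eq.~\eqref{wronskian} again, the function $r^{-1}u_0^2(\Delta/u_0)'$ first rises and then falls. It vanishes at $0$ and at $\ell$, so it is non-negative. Since $\Delta(0)=0$, Eq.~\eqref{det} follows.

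Now let $1/2<\alpha<1$ and $\omega=1/\alpha\in(1,2)$. For $h>0$ choose
\[
s_j=\sigma(jh)\,,\qquad\sigma(t)=(2t+t^2)^\omega\,,\qquad\text{so that}\quad\gamma_j:=\gamma(s_j)=1+jh\,.
\]
Put $d_j=s_{j+2}-2s_{j+1}+s_j>0$, $\theta=d_1/d_0$ and $z=e^{-hX}$. Taking second differences of the rows gives, for any numbers $U_j$,
\begin{equation}\label{test}
\det[1,s_j,\gamma_j,U_j]=hd_0\big[\theta(U_0-2U_1+U_2)-(U_1-2U_2+U_3)\big]\,.
\end{equation}
For the fractional values $U_j=e^{-X}z^j$ this equals $-hd_0e^{-X}(1-z)^2(z-\theta)$. As $h\to0$ we have $z\to1$, while
\[
\theta\to\theta_\alpha:=\frac{3^\omega-2^{\omega+1}+1}{2^\omega-2}<1\,,
\]
because $t^\omega$ has a negative third derivative. Thus the fractional cable violates Eq.~\eqref{det} at every site.

To measure the consequence for an ensemble, define the errors
\begin{gather*}
\varepsilon_1(X)=\sup_{s>0}\big|\E\,u(X,s)-e^{-X\gamma(s)}\big|\,,\\
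\varepsilon_2=\sup_{s>0}\max\Big\{\Big|\E\frac{Y(s)}{\gamma(s)}-1\Big|,\ \Big|\E\frac{\gamma(s)}{Y(s)}-1\Big|\Big\}\,,
\end{gather*}
and let $\varepsilon=\max\{\varepsilon_1(X),\varepsilon_2\}$. We may assume $\varepsilon\le1$. These bounds extend to $s=0$ by monotone convergence. Since $(Y-\gamma)^2/(Y\gamma)=Y/\gamma+\gamma/Y-2$ has mean at most $2\varepsilon_2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{concentration}
\E\,|Y(s)-\gamma(s)|\le2\gamma(s)\sqrt{\varepsilon_2}\,.
\end{equation}
In Eq.~\eqref{det}, the cofactor of $Y(s_j)$ is, up to sign, twice the area of a triangle contained in $[0,s_3]\times[0,1]$. Its modulus is therefore at most $s_3$. We replace $Y(s_j)$ by $\gamma_j$, take the mean and use Eqs.~\eqref{test} and \eqref{concentration}. The result is
\begin{equation}\label{master}
e^{-X}(1-z)^2(z-\theta)\le4(1+\theta)\,\varepsilon_1(X)+\frac{s_3}{hd_0}(8+12h)\sqrt{\varepsilon_2}\,.
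\end{equation}

It remains to choose $h$. Let $\delta=(\omega-1)(2-\omega)$ and $h=\delta/(50(1+X))\le1/200$. With $\zeta=2t+t^2$,
\[
\sigma''(t)=2\omega\zeta^{\omega-2}\big[2(\omega-1)+(2\omega-1)\zeta\big]\,.
\]
For $0<t\le2h$, replacing $t$ by $t+h$ multiplies $\zeta$ by at least $3/2$ and increases it by at most $3h$. Since $d_j=\int_0^h\!\int_0^h\sigma''(jh+t_1+t_2)\,dt_1dt_2$, we get
\[
\theta\le\Big(\frac32\Big)^{\omega-2}\Big(1+\frac{9h}{2(\omega-1)}\Big)\le e^{-0.3(2-\omega)}\,.
\]
As $z\ge e^{-0.02(2-\omega)}$, it follows that $z-\theta\ge(2-\omega)/5$. Next, $d_0\ge(2^\omega-2)s_1$ and $s_3\le10s_1$, so $(\omega-1)/8\le d_0/s_3\le1$. Finally $(1-z)^2\ge0.99\,h^2X^2$. Multiplying Eq.~\eqref{master} by $hd_0/s_3$ now gives
\[
10^{-7}\,\frac{\delta^4X^2e^{-X}}{(1+X)^3}\le8h\varepsilon+(8+12h)\sqrt\varepsilon\le10\sqrt\varepsilon\,.
\]
When $\varepsilon_2=0$ we may instead choose $h$ in Eq.~\eqref{master} so that $z=(1+2\theta_\alpha)/3$. Then $h\to0$ and $\theta\to\theta_\alpha$ as $X\to\infty$. Since $\delta\ge(1-\alpha)(2\alpha-1)$, the two choices prove the following result.

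\begin{theorem}\label{T2}
Let $1/2<\alpha<1$. For every ensemble of ordinary cables and every $X>0$,
\[
\max\{\varepsilon_1(X),\varepsilon_2\}\ge10^{-16}\,(1-\alpha)^8(2\alpha-1)^8\,\frac{X^4e^{-2X}}{(1+X)^6}\,.
\]
If the mean input admittance and impedance are exact, then the error relative to the steady potential $e^{-X}$ satisfies
\[
\liminf_{X\to\infty}\,e^X\varepsilon_1(X)\ge\frac{(1-\theta_\alpha)^3}{27\,(1+\theta_\alpha)}>0\,.
\]
\end{theorem}

A step response $\cH$ satisfies $u(X,s)=s\int_0^\infty e^{-sT}\cH(X,T)\,dT$. So the theorem remains true when $\varepsilon_1(X)$ is replaced by the supremum over time of the error in the mean step response.

\section*{The role of leakage}

The cables of Theorem~\ref{T1} lose charge only through their grounded end, and the mean profile $e^{-X}$ comes from their random lengths. We show that finite lengths cannot be avoided.

Suppose that an ensemble represents Eq.~\eqref{frac} at $X$. By Eq.~\eqref{concentration} and continuity in $s$, almost every cable has $Y=\gamma$. If $L>X$, write $u=f_1-\gamma f_2$, where $f_1,f_2$ solve $\cL f=sf$ with $(f,f'/r)$ equal to $(1,0)$ and $(0,1)$ at the origin. Both are entire in $s$, and $g\ge0$ implies $f_1(X,0)\ge1$. Hence
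\[
\lim_{s\downarrow0}\Big[u(X,0)+\frac{u(X,0)-u(X,s)}{\gamma(s)-1}\Big]=f_1(X,0)\ge1\,.
\]
The bracket is non-negative for every cable, and its mean tends to $(1+X)e^{-X}$. Fatou's lemma gives the following result.

\begin{theorem}\label{T3}
If an ensemble represents Eq.~\eqref{frac} at $X$, then the probability that $L>X$ is at most $(1+X)e^{-X}$. The ensemble of Theorem~\ref{T1} attains this bound for every $X$.
\end{theorem}

Without the term $-V$, Eq.~\eqref{frac} is the time fractional diffusion equation, and $\gamma(s)$ becomes $s^\nu$ with $\nu=\alpha/2<1/2$. Bosch and Simon \cite[Section 2]{BS} proved that the positive stable variable with LT $e^{-s^\nu}$ then has the law of $A/\Gamma_\nu$, where $\Gamma_\nu$ is a gamma variable of shape $\nu$ and $A>0$ is independent of it. Take $L=\infty$, $g=0$ and
\[
r=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}A^\nu\,,\qquad c(X)=\frac A{r\nu^2}\,X^{1/\nu-2}\,.
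\]
Solving the resulting Bessel equation gives $Y(s)=s^\nu$ and
\[
u(X,s)=\E\big[\exp(-sAX^{1/\nu}/\Gamma_\nu)\,\big|\,A\big]\,,
\]
whose mean is $e^{-Xs^\nu}$. So without leakage a representation exists for every $\alpha\in(0,1)$.

\section*{Conclusions}

For inputs at one end, the random medium reading of the Efros integral proposed in \cite{VCM} can be realized by static unbranched cables precisely when $\alpha\le1/2$. In that range the Signalling Problem and the response to injected current cannot distinguish a fractional membrane from the mean of a population of ordinary cables. The weight $Le^{-L}$ of this population depends neither on time nor on $\alpha$.

For $\alpha>1/2$ four values of the Laplace variable and one recording site suffice, in principle, to exclude every such population. The reason is that leakage changes the low frequency exponent of $Y(s)-Y(0)$ from $\alpha/2$ to $\alpha$. It is thus the weakly anomalous models that need an ingredient beyond Eq.~\eqref{ordinary}, such as branching or memory in the membrane.

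The constants in Theorem~\ref{T2} are small and have not been optimized, so we do not propose them as experimental tolerances. That theorem uses the current drawn from the source as well as the potentials. The ensemble of Theorem~\ref{T1} is not homogeneous along the cable, and we make no claim about interior sources or the Cauchy Problem with general initial data.

\end{document}
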